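# Random-Feature MPNNs Across Graph Sizes: When Color Coding Is the Only Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features let a fixed message-passing neural network (MPNN) solve some tasks on graphs of every size. The known examples with Lipschitz aggregation use color coding: they succeed whenever a bounded set of vertices receives distinct colors. We determine when other algorithms are possible for vertex classification.

Suppose that a network with any mixture of max, min, mean, and order-normalized sum aggregation has bounded error on all graphs, including graphs in which vertices share a random feature. We prove that its task has a color-coding solution, which remains correct when all but a bounded number of colors are chosen adversarially. Without feature sharing, we prove the same characterization for max aggregation on acyclic graphs of bounded height. We also show that every task solvable on all directed graphs is first-order definable.

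These conclusions fail for undirected graphs without feature sharing. There we construct a single network that has bounded error on every input and solves a task outside every level of the Weisfeiler–Leman hierarchy.

## 1 Introduction

Random node features make MPNNs universal on graphs of bounded size [2, 16]. A learned algorithm, however, must use the same network at every size. Nerem, Black, Vasileiou, Morris, and Wang [1] study this regime for uniformly Lipschitz networks. They reduce continuous features to finite palettes, prove that universality fails, and construct networks for tree detection and a local minimum spanning tree task. They ask which other algorithms need only size-independent numbers of colors and trials.

Both of their constructions follow the color-coding principle of Alon, Yuster, and Zwick [4]. Each instance has a small set of vertices, and the answer is correct whenever that set is colorful. An arbitrary random-feature MPNN has no evident reason to work this way. Its output may depend on concentration over large neighborhoods, or on rare color patterns that occur only because the graph is large.

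**Our work.** We give converses to these constructions for vertex classification. The most general one concerns *keyed graphs*, in which every vertex carries a key and one random feature is drawn per key. Ordinary graphs are the case of distinct keys. Repeated keys arise when features are hashed from entity identifiers, or when neighbor sampling places one vertex at several positions of a computation tree [14].

On keyed graphs, every solvable task has a color-coding solution. The proof extracts a deterministic *absorption law* from the bounded-error assumption, and then applies the sunflower lemma at each level of the computation tree. For ordinary graphs, the answer depends on the direction of the edges.

**Contributions.**

1. *Completeness of color coding.* On directed or undirected keyed graphs, a task is solvable exactly when it has a color-coding solution (Theorem 1).
2. *Derandomization without feature sharing.* The same holds for max aggregation on ordinary acyclic graphs of bounded height (Theorem 2). Every task solvable on all ordinary directed graphs is first-order definable (Theorem 3).
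3. *An algorithm beyond color coding.* On ordinary undirected graphs, one network solves a task that no $k$-WL determines (Theorem 4).
4. *Applications.* We obtain two deterministic simulations and an explicit list of the solvable detection tasks (Corollaries 5 and 6).

**Related work.** Barceló et al. [7] characterize the first-order classifiers computed by deterministic MPNNs. With max aggregation, deterministic MPNNs correspond to modal logic; see the survey [8]. For random features, Sato et al. [3] give algorithmic constructions, and Grohe [9] relates size-dependent network families to threshold circuits. Soeteman et al. [15] study networks that must be correct under every assignment of unique identifiers. We assume only that one fixed network is usually correct.

Eickmeyer and Grohe [10] show that randomized first-order logic is not contained in finite-variable counting logic. Theorem 4 borrows their idea of exponentially padding the graphs of Cai, Fürer, and Immerman [11]. In our setting the padding must be checked by message passing with finitely many colors. The separation from $k$-WL in [1] uses a network that depends on the graph pair, whereas Theorem 4 uses one network for all $k$.

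Our sunflower argument is related to Razborov's plucking method [6]. The patterns in Corollary 6 are instances of the acyclic queries with inequalities that Papadimitriou and Yannakakis [13] evaluate by color coding. Our contribution there is the converse.

## 2 Formal Framework

### 2.1 Randomized MPNNs

An *input* $I$ is a finite graph with a root $r$, vertex labels from a fixed finite alphabet, and keys $\kappa(v)\in\mathbb N$. It is *ordinary* if its keys are distinct. We write $N(v)$ for the out-neighbors of $v$ and treat an undirected edge as two arcs. For a map $g\colon\mathbb N\to\mathbb N$, the input $g(I)$ has keys $g\circ\kappa$.

Draw i.i.d. features $\xi_i$, one per key, from a compactly supported distribution. The initial state $h_v^{(0)}$ consists of the one-hot label of $v$ and the feature $\xi_{\kappa(v)}$. A depth-$D$ network computes

$$
h_v^{(\ell+1)}=\mathsf{UPD}_\ell\Bigl(h_v^{(\ell)},\ \mathsf{AGG}_\ell\{\!\{h_u^{(\ell)}:u\in N(v)\}\!\}\Bigr).
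$$

The updates are ReLU networks. Each aggregated coordinate uses max, min, mean, or the sum divided by the number of vertices. Empty aggregates are zero. The output $F$ is a linear function of $h_r^{(D)}$, and $\overline F(I)$ denotes its expectation. There is no global readout.

### 2.2 Size-uniform tasks

A *task* on a domain $\mathcal D$ of inputs is a function $P\colon\mathcal D\to\{0,1\}$.

**Definition 1 (Solvability).** A network $F$ *solves* $P$ if $|\overline F(I)-P(I)|\le 1/3$ for every $I\in\mathcal D$.

Independent trials can be run in parallel, averaged, and passed through a ReLU ramp within one network. Solvability is therefore equivalent to size-uniform approximability in the sense of [1]. A solvable task is invariant under isomorphisms and injective renamings of keys.

### 2.3 Color coding

**Definition 2 (Color-coding solution).** A *color-coding solution* of $P$ consists of an integer $k$ and deterministic MPNNs $\Phi_q$, one for each palette size $q$, with the following property. Every input $I$ has a set $W$ of at most $k$ keys such that

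$$
\Phi_q(I,\chi)=P(I)
$$

for every $q$ and every coloring $\chi\colon\mathbb N\to[q]$ that is injective on $W$. The network receives the labels and one-hot colors. We call $W$ a *witness set*.

Clip $\Phi_q$ to $[0,1]$. Under a uniform coloring, its expected error is at most $\binom k2/q$. Thus a task with a color-coding solution is solvable, and pairwise independent colors suffice.

## 3 Expressivity Bounds

### 3.1 From random features to color coding

**Theorem 1 (Completeness of color coding).** Let $\mathcal D$ consist of all keyed directed graphs, or of all keyed undirected graphs. A task $P$ on $\mathcal D$ is solvable if and only if it has a color-coding solution. The solution can use the same aggregators as the original network. Its witness sets satisfy

$$
P(g(I))=P(I)\qquad\text{whenever $g$ is injective on $W$.}\tag{1}
$$

Thus, outside a bounded set, it is irrelevant which vertices the features tell apart.

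To see why, suppose that a vertex has many independently colored copies of one subtree. Adding another copy changes $\overline F$ only slightly, so it cannot change $P$. We may repeat this step arbitrarily often, since the gap between the two answers prevents errors from accumulating. Eventually every coloring of the subtree is almost certain to occur. We can then add a copy with arbitrary key identifications and remove the extra copies again.

This is the absorption law. Its threshold does not depend on the size of the subtree, which permits an induction on depth. The proof is in Appendix B.

### 3.2 Ordinary directed graphs

The preceding argument modifies different occurrences of a key separately. In an ordinary graph, these occurrences are one vertex. For acyclic graphs we overcome this by ordering the modifications. The *height* of an acyclic graph is the length of its longest directed path.

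**Theorem 2 (Completeness without feature sharing).** Fix $H$. A task on the ordinary directed acyclic graphs of height at most $H$ is solvable with max and min aggregation if and only if it has a color-coding solution with max aggregation.

This domain includes hypergraphs, CNF formulas, and bounded-depth circuits, with arcs from each object to its parts. For arbitrary directed graphs we obtain a logical upper bound.

**Theorem 3 (First-order derandomization).** Every task solvable on all ordinary directed graphs, with any mixture of the four aggregators, is definable in first-order logic over the arcs, labels, and root.

The proofs are in Appendices C and D.

### 3.3 Comparison with Weisfeiler–Leman

We use folklore $k$-WL, which corresponds to counting logic with $k+1$ variables [11]. The root is treated as a labeled vertex.

**Theorem 4 (A task beyond color coding).** For some finite label alphabet, a max-aggregation network solves a task $P$ on all ordinary undirected graphs with the following property. For every $k$, there are two $k$-WL-equivalent inputs on which $P$ differs.

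This task is not first-order definable. By Corollary 5 below, it has no color-coding solution. Hence feature sharing cannot be omitted from the undirected case of Theorem 1.

With undirected edges, the root can verify that it is adjacent to its whole component. It can then check that the input contains exponentially many copies of a constraint system. Each copy makes an independent guess at a solution. Removing copies one at a time fails this check, which blocks the gradual modifications used above. The construction is in Appendix E.

## 4 Algorithmic Applications

### 4.1 Deterministic simulation

**Corollary 5 (Removing randomness).** Suppose that $P$ has a color-coding solution with parameter $k$, as in Theorems 1 and 2.

1. On ordinary inputs, $P$ is determined by $(2k+1)$-WL.
2. For every $n\ge2$, there are $O_k(\log n)$ fixed colorings $[n]\to[8k^2]$ whose majority vote is correct on every input with keys in $[n]$.

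### 4.2 Detection tasks

A *branch* of a rooted tree consists of the root and one child subtree. Call a task on keyed directed graphs a *detection task* if

- adding vertices or arcs preserves acceptance, and
- a tree is accepted exactly when one of its branches is accepted.

A *tree pattern* is a finite keyed tree, directed away from its root. It *occurs* in $I$ if some homomorphism to $I$ preserves the root and labels, and sends vertices with different keys to vertices with different keys.

**Corollary 6 (Classification of detection tasks).** A detection task is solvable with max aggregation if and only if it asks whether some member of a fixed finite list of tree patterns occurs.

For example, no such network detects whether a walk of length three returns to the root's key. An occurrence of a pattern survives the splitting of keys, whereas this property does not. Both corollaries are proved in Appendix F.

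### 4.3 Unnormalized sums

Theorem 1 does not extend to unnormalized sums. Consider whether the red and blue neighbors of the root have the same multiset of keys. Comparing sums of random bits solves this task, with error at most $1/4$ after two trials.

Now take $n>2k$ red keys and $n$ different blue keys. For any set $W$ of $k$ keys, we can match red keys to blue keys without matching two members of $W$. Identifying matched keys changes the answer, so (1) fails.

## 5 Conclusions

For vertex classification on keyed graphs, color coding accounts for everything that random features add to the four Lipschitz aggregators across sizes. On ordinary undirected graphs there is another mechanism: a network can certify that its input supplies exponentially many independent trials.

Two questions remain open. We do not know whether the first-order bound on all ordinary directed graphs can be strengthened to a color-coding solution. Our upper bounds also do not cover global max readouts, since these observe the boundary of an unrolled computation tree.

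## AI use statement

The results and text were produced by an AI system. The proofs have not been independently reviewed.

## A Stability of Large Neighborhoods

All constants in this section depend only on the network. The four aggregators are nonexpansive in the maximum norm and preserve boxes containing zero. The states at each layer therefore lie in a fixed box. They are also Lipschitz in earlier states, with constants independent of the input.

### A.1 Two reductions

*Normalized sums.* Adding an isolated vertex to an $n$-vertex input changes the output by $O(1/n)$. It therefore preserves $P$ once $n\ge n_0$, for some constant $n_0$. Let $P^\circ(I)$ be the eventual value of $P$ as isolated vertices are added to $I$.

In this limit, every normalized sum tends to zero. Setting those coordinates to zero thus gives a network that solves $P^\circ$ on the whole domain. Moreover, $P=P^\circ$ on inputs with at least $n_0$ vertices.

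On smaller inputs, the set of all keys satisfies (1). Up to isomorphism and key renaming, there are finitely many such inputs, so they do not affect first-order definability either. We may therefore exclude normalized sums when proving (1) and Theorem 3.

*Finite palettes.* As in [1, Theorem 1], round the features to a sufficiently fine finite net, and discard palette elements of probability zero. We then have $|\overline F-P|\le2/5$. Consequently,

$$
I,I'\in\mathcal D,\quad |\overline F(I)-\overline F(I')|<\tfrac15
\quad\Longrightarrow\quad P(I)=P(I').\tag{2}
$$

### A.2 Adding one neighbor

Fix a vertex $u$. Given a sequence $s=(s^0,\ldots,s^D)$ in the product of the state boxes, run the network while overwriting the state of $u$ at layer $\ell$ by $s^\ell$. Let $p_y(s)$ be the resulting state sequence at $y$. We call the random function $p_y$ the *profile* of $y$.

Profiles do not depend on the feature of $u$ or on the arcs leaving $u$. If $y$ cannot reach $u$, its profile is the constant function given by its actual states.

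**Lemma 7 (Stability).** There are integers $m,Q$, a number $\delta>0$, and a partition of the possible profiles into $Q$ classes with the following property. Write $\sigma(y)$ for the class of $p_y$. If $|N(u)|\ge m$ and

$$
\Pr[\sigma(y)\notin\sigma(N(u))]\le\delta,
$$

then adding the arc $u\to y$ changes $\overline F$ by less than $1/5$.

*Proof.* Profiles are uniformly bounded and uniformly Lipschitz on a fixed compact box. By Arzelà–Ascoli, for any $\eta>0$ they can be partitioned into finitely many classes of uniform diameter at most $\eta$.

Fix features for which $\sigma(y)\in\sigma(N(u))$. Let $s$ and $s'$ be the actual state sequences of $u$ before and after adding the arc. Every vertex $z$ then has states $p_z(s)$ and $p_z(s')$, respectively. Put $e_\ell=\max_{j\le\ell}\|s^j-s'^j\|_\infty$.

The layer-$\ell$ part of a profile depends only on layers at most $\ell$. With $s$ fixed, including $y$ changes a maximum or minimum by at most $\eta$, and a mean by $O(1/m)$. Hence

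$$
e_0=0,\qquad e_{\ell+1}\le C(e_\ell+\eta+1/m).
$$

The output at the root thus changes by $O(\eta+1/m)$. Choose $\eta$ and $m$ to make this at most $1/20$. Let $M\ge1$ bound the absolute output, and take $\delta=1/(20M)$. The expected change is at most $1/20+2M\delta<1/5$. ∎

Fix $t=\max\{m,\lceil Q/\delta\rceil\}$. Among $j+1$ variables taking at most $Q$ values, at most $Q$ have a value that occurs only once. For exchangeable variables $\sigma_0,\ldots,\sigma_j$ with $j\ge t$, it follows that

$$
\Pr[\sigma_0\notin\{\sigma_1,\ldots,\sigma_j\}]\le\frac Q{j+1}\le\delta.\tag{3}
$$

### A.3 Selecting representatives

We use two kinds of objects. The *names* of a keyed tree are its keys, and the names of an ordinary rooted graph are its vertices. Objects form a *sunflower with kernel $K$* if any two have exactly the names in $K$ in common, and are isomorphic under a bijective renaming that fixes $K$ pointwise.

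**Lemma 8 (Selection).** For every $s$ there is $R$ with the following property. In any finite list of objects with at most $s$ vertices each, one can keep at most $R$ so that every discarded object forms a sunflower with $t$ kept objects.

*Proof.* The Erdős–Rado lemma [5] states that a sufficiently long list of sets of size at most $s$ contains any prescribed number of sets whose pairwise intersections all agree. Repetitions are allowed. Apply this to the sets of names. Over a fixed kernel there are boundedly many isomorphism types. Thus, for some $R$, every list of more than $R$ objects contains a sunflower with $t+1$ members.

Scan the list, keeping an object unless it forms a sunflower with $t$ objects already kept. The kept list contains no sunflower with $t+1$ members, so it has length at most $R$. ∎

## B Completeness on Keyed Graphs

Trees in this section are directed away from the root or undirected, according to the domain.

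### B.1 The absorption law

A *copy of $a$ over $K$* is obtained from the tree $a$ by an injective renaming of keys that fixes $K$. It is *fresh* if its other keys are new.

**Lemma 9 (Absorption).** Let $a$ be a keyed tree and $K$ a subset of its keys. Suppose that a vertex $u$ of a tree $T$ has $t$ child subtrees that are copies of $a$ over $K$ and share no other keys. For any key map $g$ fixing $K$, attaching $g(a)$ below $u$ preserves $P$.

*Proof.* The profile of a child depends only on the features in its subtree. Conditional on the features of $K$, the profiles of the given copies and of any fresh copies are i.i.d. By (2), (3), and Lemma 7, attaching one fresh copy preserves $P$. This includes undirected trees, since the new subtree and its arc to $u$ cannot affect the root until the arc from $u$ is added.

Attach $N$ fresh copies, one at a time. Let $p>0$ be the smallest palette probability, and let $j$ be the number of keys of $a$. Condition on the features of $T$ and $g(a)$. Independently, each fresh copy receives the same features as $g(a)$, vertex by vertex, with probability at least $p^j$. In that event the two profiles agree.

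Choose $N$ with $(1-p^j)^N\le\delta$. By Lemma 7 and (2), attaching $g(a)$ now preserves $P$. Finally, remove the $N$ fresh copies. This preserves $P$ by the first paragraph. ∎

Let $\equiv$ be the equivalence relation on finite keyed trees generated by isomorphisms and the attachments in Lemma 9. It preserves $P$ and is invariant under permutations of keys. Since attachments are allowed at any vertex, replacing a subtree by an equivalent one gives an equivalent tree.

### B.2 Bounded witness sets

**Lemma 10 (Reduced trees).** For every $j$ there is $s_j$ such that each tree $a$ of height at most $j$ has a subtree $\bar a$, containing the root and at most $s_j$ vertices, for which

$$
g(a)\equiv\bar a\qquad\text{whenever $g$ fixes every key of $\bar a$.}
$$

*Proof.* For $j=0$, take $\bar a=a$. Otherwise, let $a_1,\ldots,a_d$ be the child subtrees, and apply Lemma 8 to $\bar a_1,\ldots,\bar a_d$. Let $\bar a$ consist of the root and the kept trees. It has at most $1+Rs_{j-1}$ vertices.

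Let $g$ fix the keys of $\bar a$. By induction, we may replace $g(a_i)$ by $\bar a_i$ for every kept index $i$. It remains to remove $g(b)$ for each discarded child subtree $b$.

The tree $\bar b$ forms a sunflower with $t$ kept trees. Its kernel $K$ consists of keys of $\bar a$, so $g$ fixes $K$. Let $T$ be any tree whose root has these $t$ kept subtrees. Choose fresh copies $\rho_1(b),\ldots,\rho_t(b)$ over $K$. Writing $+$ for attachment at the root, we have

$$
\begin{aligned}
T&\equiv T+\textstyle\sum_i\rho_i(\bar b)
&&\text{by absorption for }\bar b,\\
&\equiv T+\textstyle\sum_i\rho_i(b)
&&\text{since }b\equiv\bar b,\\
&\equiv T+\textstyle\sum_i\rho_i(b)+g(b)
&&\text{by absorption for }b,\\
&\equiv T+g(b)
&&\text{by reversing the first two steps.}
\end{aligned}
$$

We can therefore remove the discarded subtrees one at a time, leaving $\bar a$. ∎

### B.3 Proof of Theorem 1

Unroll $I$ from its root to depth $D$, retaining labels and keys. Use all walks in the directed case and non-backtracking walks in the undirected case. Since we have excluded normalized sums, the resulting tree $a$ has the same output as $I$. Unrolling commutes with key maps.

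Let $W$ be the keys of $\bar a$. If $g$ fixes $W$, Lemma 10 gives

$$
P(g(I))=P(g(a))=P(\bar a)=P(a)=P(I).
$$

If $g$ is only injective on $W$, compose it with a permutation of keys so that it fixes $W$. This proves (1).

To construct $\Phi_q$, return to the original network, with its original aggregators, and quantize it to a finite palette $S$. For each assignment $[q]\to S$, run a copy of the network with the corresponding features. These features are linear functions of the one-hot colors. Average the outputs with the probabilities of the assignments. The result is $\overline F(\chi(I))$.

A ReLU ramp from $2/5$ to $3/5$ turns this value into $P(\chi(I))$. By (1), it equals $P(I)$ whenever $\chi$ is injective on $W$. The converse was noted after Definition 2. ∎

## C Completeness on Acyclic Graphs

Throughout this section, graphs are ordinary and the network uses only max and min. Each graph carries ranks in $\{0,\ldots,H\}$ that strictly decrease along arcs, so it belongs to the domain. In the given input $G$, the rank of a vertex is the length of the longest path starting there. Vertices unreachable from the root do not affect $P$.

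A map $f$ preserving labels and ranks is *exact at $x$* if $f(N(x))=N(f(x))$. If $f$ also preserves features and is exact at $x$ and all its descendants, then $x$ and $f(x)$ have the same states, by induction on the layers.

### C.1 The reduced graph

In increasing order of rank, we choose sets $A(u)\subseteq N(u)$. Let $W_u$ consist of $u$ and the vertices reachable from it by chosen arcs. We regard $W_u$ as a rooted graph with those arcs.

To choose $A(u)$, apply Lemma 8 to the graphs $W_y$, for $y\in N(u)$. By induction, $|W_u|$ is bounded in terms of $H$ and the network. Let $\bar G$ have the vertices of $G$ and the chosen arcs. Each sunflower kernel is closed under chosen arcs, since it is an intersection of such closed sets.

**Lemma 11 (Restoring an arc).** Let $\bar G\subseteq G'\subseteq G$. Let $f$ map $u$ and its descendants in $G'$ to a graph $M$, preserving labels and ranks. Suppose that

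- $f$ is injective on $W_u$,
- $f$ is exact at every proper descendant of $u$, and
- $f(A(u))\subseteq N_M(f(u))$.

For every $y\in N_{G'}(u)$, adding $f(u)\to f(y)$ preserves $P(M)$.

*Proof.* We induct on the rank of $u$, simultaneously for all $G'$, $M$, and $f$. The lemma also permits deleting such an arc, as long as the hypotheses hold after deletion.

There is nothing to prove if $y\in A(u)$. Otherwise, $W_y$ forms a sunflower with $W_{y_1},\ldots,W_{y_t}$, where $y_i\in A(u)$. Call its kernel $K$. Then $K\subseteq W_u$. Also $y\notin K$, because the sunflower isomorphisms move $y$ and fix $K$.

Obtain $G''$ from $G'$ by keeping only chosen arcs out of $K$. A *full copy* of $y$ has a new vertex $\tilde x$ for each $x\notin K$ reachable from $y$ in $G''$. Put $g(x)=\tilde x$ for these vertices and $g(x)=f(x)$ on $K$. The out-neighborhood of $\tilde x$ is $g(N_{G''}(x))$.

We first show that attaching a full copy by the arc $f(u)\to\tilde y$ preserves $P$.

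1. Process $w\in W_u\setminus\{u\}$ in decreasing order of rank, and reduce the out-neighborhood of $f(w)$ to $f(A(w))$. Lower ranks are still untouched at each step, so the induction hypothesis applies.
2. Create the copy, but give the copies of vertices in $W_y\setminus K$ only their chosen arcs. The graphs reachable from $\tilde y,f(y_1),\ldots,f(y_t)$ now form a sunflower with kernel $f(K)$. Their profiles are exchangeable. By (2), (3), and Lemma 7, we may add $f(u)\to\tilde y$.
3. Restore the missing arcs of the copy in increasing order of rank. Apply the induction hypothesis to $G''$ and the injective map $g$. This map is exact on $K$ by step 1, outside $W_y$ by construction, and at the lower vertices of $W_y\setminus K$ because they have already been restored.
4. Undo step 1 in increasing order of rank, using the induction hypothesis for $G'$ and $f$.

We can therefore attach any number of full copies. Condition on the features of $M$. Independently, each copy has a fixed positive probability that every $\tilde x$ receives the feature of $f(x)$.

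In that event, consider the map that sends $\tilde x$ to $f(x)$ and fixes $M$. It preserves features and is exact at $\tilde y$ and its descendants. Thus $\tilde y$ and $f(y)$ have equal states. Neither can reach $f(u)$, so their profiles agree.

With sufficiently many copies, Lemma 7 and (2) allow us to add $f(u)\to f(y)$. We then remove the copies, which preserves $P$ by steps 1–4. ∎

### C.2 Proof of Theorem 2

For a coloring $\chi$ of $G$, define recursively

$$
\operatorname{tp}(v)=\bigl(\text{label}(v),\ \chi(v),\ \{\operatorname{tp}(y):y\in N(v)\}\bigr).
$$

Let $G/\chi$ be the ordinary labeled graph whose vertices are the types of $r$ and its descendants. Each type has arcs to the types in its third component. The map $\operatorname{tp}$ preserves labels and ranks, and is exact everywhere.

Suppose that $\chi$ is injective on $W_r$. Then so is $\operatorname{tp}$. In decreasing order of rank, use Lemma 11 to reduce the neighborhood of $\operatorname{tp}(w)$ to $\operatorname{tp}(A(w))$, for each $w\in W_r$. The part reachable from the root becomes isomorphic to $W_r$. Hence $P(G/\chi)=P(\bar G)$. The same argument with the identity map gives $P(G)=P(\bar G)$.

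Set $\Phi_q(G,\chi)=P(G/\chi)$. This is a function of $\operatorname{tp}(r)$, which has finitely many possible values for fixed $q$ and $H$. A max-aggregation network computes it by maintaining one-hot encodings of truncated types. Thus $W_r$ is a witness set. The converse follows from Definition 2. ∎

## D First-Order Definability

**Lemma 12 (Pruning).** For every vertex $u$ of an ordinary directed graph, there is $A\subseteq N(u)$ with $|A|\le2t$ such that replacing $N(u)$ by any $B$ with $A\subseteq B\subseteq N(u)$ preserves $P$.

*Proof.* If $|N(u)|\le m$, take $A=N(u)$. Otherwise, start with any $m$ neighbors. While some $y\in N(u)$ satisfies $\Pr[\sigma(y)\notin\sigma(A)]>\delta$, add it to $A$. Each addition raises $\mathbb E|\sigma(A)|\le Q$ by more than $\delta$. Hence $|A|\le m+Q/\delta\le2t$.

Profiles do not depend on the arcs leaving $u$. Lemma 7 therefore applies to every superset of $A$ and every remaining neighbor. Adding neighbors one at a time and using (2) proves the claim. ∎

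*Proof of Theorem 3.* Let $G$ and $G'$ satisfy the same first-order sentences of quantifier rank $(4t)^{D+1}$. Duplicator then wins the Ehrenfeucht–Fraïssé game of that length. We play on the original graphs while pruning a working copy of each.

Start with the pair of roots, and process matched pairs in breadth-first order. At an unprocessed pair $(u,u')$ of depth less than $D$, apply Lemma 12 in the working copies to obtain $A$ and $A'$. The arcs leaving $u$ and $u'$ have not yet been changed.

Let Spoiler play all vertices of $A$ and $A'$. Duplicator's replies give matched sets

$$
A\subseteq B\subseteq N(u),\qquad A'\subseteq B'\subseteq N(u'),\qquad |B|=|B'|\le4t.
$$

Reduce the two neighborhoods to $B$ and $B'$, and enqueue the newly matched pairs. Both values of $P$ are preserved.

The process uses at most $(4t)^{D+1}$ moves. At its end, the matching preserves labels and all arcs leaving vertices of depth less than $D$. The two outputs therefore have the same distribution, so $P(G)=P(G')$.

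There are finitely many equivalence classes at this quantifier rank, and each is first-order definable. The task is a union of these classes. ∎

## E A Task Beyond Every Level of WL

### E.1 Valid inputs

The root has a special label $*$. Other vertices are *hubs*, *cells*, or *items*. Each has a row residue in $\mathbb Z_3$ and first-row and last-row flags. A cell also has a column residue in $\mathbb Z_3$, first-column and last-column flags, a digit in $\{0,\ldots,31\}$, and a carry bit.

An edge between vertices of the same sort with different row residues is *vertical*. The residues orient it as an up or down edge. Every other edge away from the root must join vertices with equal row residues and row flags. It must have one of four forms:

- hub–cell;
- cell–item;
- item–item, called a *conflict*;
- cell–cell with different column residues, which orient it as a left or right edge.

An input is *valid* if the root's component obeys these rules and the following conditions.

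1. The root is the only vertex labeled $*$ and is adjacent to every other vertex of its component.
2. Each cell has exactly one hub, each item has exactly one cell, and each hub has exactly one first-column cell. A cell has at most four items, and an item has at most six conflicts.
3. Each non-root vertex has exactly one up neighbor unless it has the last-row flag, in which case it has none. The corresponding rules hold for down neighbors and for the left and right neighbors of cells.
4. Horizontal edges and conflicts join vertices belonging to the same hub. Wherever defined, up and down map non-vertical edges between non-root vertices to edges. They also preserve column residues and column flags.
5. Digits are $0$ in a first row and $31$ in a last row. A first-column cell has carry $1$. A cell with digit $d$ and carry $c$ *emits* if $(d,c)=(31,1)$. Its right neighbor has carry $1$ exactly when it emits, and its up neighbor has digit $d+c\bmod32$. A last-column cell emits only in a last row.

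A *row* consists of a hub, its cells, and their items. A row is *satisfiable* if some conflict-free set of items meets every cell. Let $P(I)=1$ exactly when $I$ is valid and has a satisfiable row.

**Lemma 13 (Certified repetition).** In a valid input, a row with $w$ cells belongs to a vertical chain of $32^w$ rows with isomorphic systems of cells, items, and conflicts.

*Proof.* By conditions 2–4, up and down give mutually inverse isomorphisms between these systems in consecutive rows.

In each row, the horizontal edges form one path, starting at the first-column cell, and possibly some cycles. By condition 5, the base-$32$ integer written on the path increases by one from each row to the next, without overflow. The vertical chain therefore cannot be a cycle. It runs from a first row to a last row.

On a horizontal cycle, zero digits force zero carries. Its digits would thus remain zero throughout the chain, contradicting the last-row rule. So the path contains all $w$ cells, and its value runs from $0$ to $32^w-1$. ∎

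### E.2 The network

Give each vertex a uniform color from a sufficiently large fixed palette and an independent uniform bit. We test validity by treating vertices of equal color as equal. This never reports a violation on a valid input. We show that each invalid input has a bounded set whose colorfulness forces a violation to be reported.

For condition 1, check that the root is labeled $*$ and that every $*$-vertex within distance three has its color. Also check that every vertex within distance two that is not labeled $*$ has a $*$-neighbor. A second $*$-vertex within distance three is exposed whenever its color differs from the root's. If there is none, the last check passes exactly when the root is adjacent to its whole component.

Given condition 1, the root can check the remaining conditions at all its neighbors. Label and existence conditions are checked exactly. A violation of a uniqueness or degree bound is exposed by at most seven distinct colors. Different hubs at the ends of a horizontal edge or conflict are exposed by two distinct colors.

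Finally, suppose that conditions 1–3 hold but up or down fails to preserve an edge. One image endpoint is a cell or item, and so has bounded degree. The failure is exposed whenever the other image endpoint differs in color from all its neighbors.

These tests depend only on nested sets of labels and colors to a fixed depth. A max-aggregation network computes them by the one-hot construction of Appendix C.2. With a sufficiently large palette, it rejects each invalid input with probability at least $2/3$.

The network accepts if it sees no violation and, in some row, the items with bit $1$ are conflict-free and meet every cell. It never accepts a valid input without a satisfiable row.

A satisfiable row with $w$ cells has at most $4w$ items, so its bits succeed with probability at least $16^{-w}$. Different rows have independent bits. By Lemma 13, the acceptance probability on a positive input is at least

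$$
1-(1-16^{-w})^{32^w}\ge1-e^{-2}>2/3.
$$

Thus the network solves $P$ on all ordinary undirected graphs.

### E.3 Indistinguishable inputs

We use the parity construction of [11]. Fix $k$. Choose a connected cubic graph $X$ such that deleting any set of at most $k$ vertices leaves a component containing more than half of $V(X)$. Sufficiently large cubic expanders have this property. We call that component *large*.

For $c\in\mathbb F_2^{V(X)}$, create one cell for each $u\in V(X)$. Its four items are the assignments to the three incident edges whose sum is $c_u$. Items at adjacent vertices conflict if they disagree on the shared edge. Each item has six conflicts.

For $c=0$, the zero assignment satisfies the system. For $c=\mathbf1_{z_0}$, with $z_0\in V(X)$, it is unsatisfiable, because summing all constraints counts every edge twice. Repeat each system in $32^{|V(X)|}$ rows, and add the hubs, counter, and root. This gives valid inputs $I_0,I_1$ with different values of $P$.

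It suffices to show that Duplicator wins the bijective $k$-pebble game, which characterizes equivalence in $k$-variable counting logic [12]. For $f\in\mathbb F_2^{E(X)}$, put $(\partial f)_u=\sum_{e\ni u}f_e$. Adding $f$ to every local assignment preserves conflicts and changes the parity at $u$ by $(\partial f)_u$.

Let $Z$ be the set of vertices of $X$ underlying pebbled items. Duplicator maintains a vector $f$ and a vertex $z$ in the large component of $X-Z$ such that

$$
\partial f=\mathbf1_{z_0}+\mathbf1_z.
$$

Pebbled items are matched by adding $f$ within their row. Other vertices are matched identically. Initially, $f=0$ and $z=z_0$.

After Spoiler lifts a pebble, $|Z|\le k-1$. For each $u\in V(X)$, choose $z_u$ in the large component of $X-(Z\cup\{u\})$, and a path from $z$ to $z_u$ in $X-Z$. Obtain $f_u$ by adding this path to $f$.

Duplicator's bijection adds $f_u$ to the items at $u$ in every row. These receive the correct parity because $z_u\ne u$. The path avoids $Z$, so $f_u$ agrees with $f$ on all previously pebbled items. If Spoiler chooses an item at $u$, Duplicator continues with $(f_u,z_u)$. Otherwise she retains $(f,z)$.

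All pebbled items are always matched by a single shift, so the matching is a partial isomorphism. Since $k$ was arbitrary, Theorem 4 follows. ∎

## F Proofs of the Applications

*Proof of Corollary 5.* For vertex tuples $\mathbf x,\mathbf y$ of length $k$, color each listed vertex by its first position in $(\mathbf x,\mathbf y)$. Give every other vertex color $2k+1$, and call this coloring $\chi_{\mathbf x,\mathbf y}$. With outputs clipped to $[0,1]$,

$$
P(I)=\max_{\mathbf x}\min_{\mathbf y}\Phi_{2k+1}(I,\chi_{\mathbf x,\mathbf y}).
$$

Indeed, if $P(I)=1$, let $\mathbf x$ list a witness set. If $P(I)=0$, let $\mathbf y$ list one. A deterministic MPNN is invariant under two-variable counting equivalence of the colored input. The right side is therefore invariant under counting equivalence with $2k+2$ variables. This proves the first claim.

For the second, put $q=8k^2$ and draw $O(q\log n)$ independent uniform colorings. By a Chernoff bound and a union bound, there is a choice in which every pair of keys collides in at most a $2/q$ fraction of the colorings. Every witness set is then colorful in at least a $7/8$ fraction. ∎

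*Proof of Corollary 6.* Suppose that a max-aggregation network solves the detection task $P$. Take as patterns the trees $\bar b$, where $b$ ranges over accepted single-branch trees of height at most $D$. By Lemma 10, these patterns are accepted and have bounded size. Up to renaming, there are finitely many.

If $I$ is accepted, then so is some branch $b$ of its unrolling. Hence $\bar b$ occurs in $I$.

Conversely, suppose that $\bar b$ occurs in $I$. Let $b'$ be its underlying labeled tree with keys pulled back from $I$. After renaming $\bar b$, we have $\bar b=g(b')$ for a key map $g$ fixing the root key.

If $b'$ were rejected, so would be a root with $t$ copies of its child subtree, sharing only the root key where it occurs. By Lemma 9, attaching the child subtree of $\bar b$ would preserve rejection. This is impossible because $\bar b$ is an accepted branch. Thus $b'$ is accepted.

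Duplicate every child subtree in the unrolling of $I$ sufficiently often, retaining keys. Max aggregation gives the same output on the resulting tree, which now contains $b'$ as a rooted subtree. Since acceptance is preserved under additions, $I$ is accepted.

Finally, any finite list of patterns has a color-coding solution. Test for an occurrence with colors in place of keys, which a max-aggregation network can do. Identifying keys cannot create an occurrence, so negative inputs are always rejected. On a positive input, the keys of one occurrence form a witness set. ∎
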